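# A Short Proof of Convergence and Bounded Perturbation Resilience for Two Relaxed CQ Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Zhang studied two relaxed CQ algorithms for the multiple-sets split feasibility problem in Hilbert spaces, one with an Armijo line search and one with a self-adaptive step size. We derive their four theorems on weak convergence and bounded perturbation resilience from one short argument. The hypotheses are theirs: the problem has a solution, the convex constraint functions have subdifferentials bounded on bounded sets, the perturbations are summable, and the self-adaptive parameters stay in a compact subset of $(0,4)$. The proof combines the distance to a solution and all the residuals into one quantity, which is squeezed between consecutive distances up to a summable error.

**Keywords:** multiple-sets split feasibility problem; relaxed CQ algorithm; bounded perturbation; Armijo line search; self-adaptive step size

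**MSC:** 47J25; 65K10; 90C25

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C_i\subset\mathcal H_1$ and $Q_j\subset\mathcal H_2$ be closed convex sets. The multiple-sets split feasibility problem (MSSFP) of Censor et al. [1] asks for a point

$$z\in\bigcap_{i=1}^tC_i\quad\text{with}\quad Az\in\bigcap_{j=1}^rQ_j. \tag{1}$$

For $t=r=1$, the basic method is Byrne's CQ algorithm [2],

$$x^{k+1}=P_C\big(x^k-\alpha_k\nabla f(x^k)\big),\qquad f(x)=\tfrac12\|(I-P_Q)Ax\|^2 .$$

Yang [3] made its projections explicit by replacing $C$ and $Q$ with half-spaces that contain them.

Two step size rules remove the need to know $\|A\|$. The first is the extragradient step of Korpelevich [4] with a line search of the kind introduced by Khobotov [5]. Qu and Xiu [6] applied it to split feasibility, and Chen et al. [7] to the MSSFP. The second is the Polyak-type step

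$$\alpha_k=\frac{\rho_kf(x^k)}{\|\nabla f(x^k)\|^2},\qquad 0<\rho_k<4,$$

of López et al. [8], used for the MSSFP by Wen et al. [9].

A separate line of work asks whether convergence survives summable perturbations; see Combettes [10], Censor et al. [11] and Svaiter [12]. Dong et al. [13] treated the extragradient method with line search. Li and Zhang [14] then considered the relaxed CQ algorithm for (1) under both step size rules. Their Theorems 1 and 2 assert weak convergence with summable errors, and their Theorems 3 and 4 assert bounded perturbation resilience.

We prove these four theorems together, under their original hypotheses, and allow both kinds of perturbation at once. Two observations shorten the argument. First, the self-adaptive step satisfies the same estimate as the extragradient step, once its starting point is regarded as the predictor. Second, every error term in that estimate is at most a summable coefficient times the square root of the left-hand side. All the errors can therefore be removed in one step.

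The tools are classical. The expansion in Step 1 of our proof is the usual extragradient computation [4,13,14]. Working with unsquared distances is standard in quasi-Fejér analysis [10], and a related squeeze appears in the proof of [12, Theorem 3.1]. Solving a quadratic inequality for a norm is familiar from inexact proximal methods [15]. The shift of indices in Step 3 is the usual device for cyclic control [16]. Our contribution is the simpler proof obtained by combining them.

Section 2 recalls two elementary facts, and Section 3 contains the algorithms and the proof. Section 4 deduces resilience and the convergence of the inertial versions. Section 5 compares the argument with earlier ones.

## 2. Preliminaries

We write $S$ for the solution set of (1), $\rightharpoonup$ for weak convergence, and $P_K$ for the metric projection onto a nonempty closed convex set $K$.

**Lemma 1** ([17]). *The operator $I-P_K$ is nonexpansive, and $\langle x-P_Kx,\,z-P_Kx\rangle\le0$ for every $x$ and every $z\in K$.*

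**Lemma 2** (Opial [18]). *Let $S\ne\emptyset$. If $\lim_k\|x^k-z\|$ exists for every $z\in S$, and every weak cluster point of $\{x^k\}$ lies in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

**Proof.** The sequence is bounded, so it suffices to show that any two weak cluster points $z,z'$ coincide. Since $\|x^k-z\|^2-\|x^k-z'\|^2$ converges, so does $\langle x^k,z-z'\rangle$. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, whence $z=z'$. □

## 3. Algorithms and Their Convergence

We make the following assumptions, as in [14].

**(A1)** $S\neq\emptyset$.

**(A2)** $C_i=\{x: c_i(x)\le0\}$ and $Q_j=\{y: q_j(y)\le0\}$, where $c_i$ and $q_j$ are real-valued, convex and weakly lower semicontinuous.

**(A3)** The subdifferentials $\partial c_i$ and $\partial q_j$ are everywhere nonempty and are bounded on bounded sets.

**(A4)** The perturbations $d^k,e_1^k,e_2^k\in\mathcal H_1$, which may depend on the iterates, satisfy $\sum_k(\|d^k\|+\|e_1^k\|+\|e_2^k\|)<\infty$.

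Given $x^k$, put $y^k=x^k+d^k$. The constraints are linearized at a point $a^k$, which may be either $x^k$ (the choice in [14]) or $y^k$. With $\xi_i^k\in\partial c_i(a^k)$ and $\eta_j^k\in\partial q_j(Aa^k)$, let

$$C_i^k=\{x: c_i(a^k)+\langle\xi_i^k,x-a^k\rangle\le0\},\qquad Q_j^k=\{y: q_j(Aa^k)+\langle\eta_j^k,y-Aa^k\rangle\le0\}.$$

The subgradient inequality gives $C_i\subset C_i^k$ and $Q_j\subset Q_j^k$. For fixed weights $\beta_j>0$, set

$$R_j^kx=(I-P_{Q_j^k})Ax,\qquad f_k(x)=\frac12\sum_{j=1}^r\beta_j\|R_j^kx\|^2,\qquad \nabla f_k(x)=\sum_{j=1}^r\beta_jA^*R_j^kx .$$

Let $[k]\in\{1,\dots,t\}$ be congruent to $k$ modulo $t$, and let $P_k$ be the projection onto $C_{[k]}^k$. Both algorithms start from an arbitrary $x^0$ and update by

$$x^{k+1}=P_k\big(y^k-\alpha_k\nabla f_k(\bar x^k)+e_2^k\big). \tag{2}$$

They differ only in the choice of $\bar x^k$ and $\alpha_k$.

**Algorithm 1** (Armijo line search). Fix $\gamma>0$ and $l,\mu\in(0,1)$. Let $\alpha_k$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which the point

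$$\bar x^k=P_k\big(y^k-\alpha_k\nabla f_k(y^k)+e_1^k\big)$$

satisfies

$$\alpha_k\|\nabla f_k(y^k)-\nabla f_k(\bar x^k)\|\le\mu\|y^k-\bar x^k\|. \tag{3}$$

**Algorithm 2** (Self-adaptive step size). Fix $\rho_k\in(0,4)$ with $\inf_k\rho_k(4-\rho_k)>0$. Let

$$\bar x^k=y^k,\qquad \alpha_k=\frac{\rho_kf_k(y^k)}{\|\nabla f_k(y^k)\|^2}.$$

If $\nabla f_k(y^k)=0$, the step size has no effect on (2), and we put $\alpha_k=1$.

**Lemma 3.** *Assume (A1)–(A3). In both algorithms, $\alpha_k$ is well defined and $\inf_k\alpha_k>0$. Moreover,*

$$\langle\nabla f_k(x),x-z\rangle\ge2f_k(x)\qquad(x\in\mathcal H_1,\ z\in S). \tag{4}$$

**Proof.** Fix $L>0$ with $L\ge\|A\|^2\sum_j\beta_j$. By Lemma 1, $\nabla f_k$ is $L$-Lipschitz, so every trial step at most $\mu/L$ passes (3). Hence $\alpha_k\ge\min\{\gamma,\mu l/L\}$ in Algorithm 1. The Cauchy–Schwarz inequality gives $\|\nabla f_k\|^2\le2Lf_k$, so $\alpha_k\ge\min\{1,\inf_n\rho_n/(2L)\}>0$ in Algorithm 2.

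Since $Az\in Q_j^k$, Lemma 1 gives $\langle R_j^kx,Ax-Az\rangle\ge\|R_j^kx\|^2$. Summing with weights $\beta_j$ yields (4). □

**Theorem 1.** *Under (A1)–(A4), every sequence $\{x^k\}$ generated by Algorithm 1 or Algorithm 2 converges weakly to a solution of (1).*

Theorems 1 and 2 of [14] are the case $d^k=0$. The error called $e_3$ there is our $e_2^k$.

**Proof.** Let $\sigma=\mu$ for Algorithm 1 and $\sigma=\frac12\sqrt{\sup_k\rho_k}$ for Algorithm 2. In both cases $\sigma<1$. Fix $z\in S$, abbreviate

$$y=y^k,\qquad u=\bar x^k,\qquad w=x^{k+1},\qquad g=\alpha_k\nabla f_k(u),$$

and define

$$D_k=\|y-u\|^2+\|w-u\|^2+4\alpha_kf_k(u),\qquad N_k=\sqrt{\|w-z\|^2+(1-\sigma)D_k}.$$

*Step 1: One estimate for both algorithms.* Lemma 1 applied to (2) gives $\langle y-g+e_2^k-w,\,w-z\rangle\ge0$, and (4) gives $\langle g,u-z\rangle\ge2\alpha_kf_k(u)$. Add these inequalities, multiply by $2$, and use the identity

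$$2\langle y-w,w-z\rangle=\|y-z\|^2-\|w-z\|^2-\|y-u\|^2-\|w-u\|^2+2\langle y-u,w-u\rangle .$$

The result is

$$\|w-z\|^2+D_k\le\|y-z\|^2+2\langle y-g-u,\,w-u\rangle+2\|e_2^k\|\,\|w-z\|. \tag{5}$$

We claim that

$$2\langle y-g-u,\,w-u\rangle\le\sigma D_k+2\|e_1^k\|\,\|w-u\|. \tag{6}$$

In Algorithm 1, apply Lemma 1 to the projection defining $u$ and the point $w\in C_{[k]}^k$. Together with (3), this bounds the left side of (6) by

$$2\langle\alpha_k\nabla f_k(y)-g-e_1^k,\,w-u\rangle\le2\sigma\|y-u\|\,\|w-u\|+2\|e_1^k\|\,\|w-u\|.$$

In Algorithm 2, we have $u=y$ and $\|g\|^2\le\rho_k\alpha_kf_k(u)$, so the left side is at most

$$2\|g\|\,\|w-u\|\le2\sigma\sqrt{4\alpha_kf_k(u)}\;\|w-u\|.$$

In either case, (6) follows from $2ab\le a^2+b^2$.

*Step 2: The squeeze.* By definition, $\|w-z\|\le N_k$ and $\|w-u\|\le N_k/\sqrt{1-\sigma}$. Thus (5) and (6) give

$$N_k^2\le\|y-z\|^2+\varepsilon_kN_k,\qquad \varepsilon_k=\frac{2\|e_1^k\|}{\sqrt{1-\sigma}}+2\|e_2^k\|.$$

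It follows that $N_k\le\|y-z\|+\varepsilon_k$, because $N_k>\varepsilon_k$ implies $(N_k-\varepsilon_k)^2\le N_k(N_k-\varepsilon_k)\le\|y-z\|^2$. With the summable sequence $\delta_k=\varepsilon_k+\|d^k\|$, we obtain

$$\boxed{\ \|x^{k+1}-z\|\le N_k\le\|x^k-z\|+\delta_k.\ } \tag{7}$$

Hence $\|x^k-z\|+\sum_{n\ge k}\delta_n$ is nonincreasing, and $\|x^k-z\|$ converges. By (7), $N_k$ has the same limit, so $(1-\sigma)D_k=N_k^2-\|x^{k+1}-z\|^2\to0$. Since $d^k\to0$ and $\inf_k\alpha_k>0$, we have the norm limits

$$a^k-x^k\to0,\qquad \bar x^k-x^k\to0,\qquad x^{k+1}-x^k\to0,\qquad R_j^k\bar x^k\to0. \tag{8}$$

*Step 3: Weak cluster points.* The sequence $\{a^k\}$ is bounded, so by (A3) all $\xi_i^k$ and $\eta_j^k$ have norm at most some $M$. The inclusions $x^{k+1}\in C_{[k]}^k$ and $A\bar x^k-R_j^k\bar x^k\in Q_j^k$ give

$$c_{[k]}(a^k)\le M\|x^{k+1}-a^k\|,\qquad q_j(Aa^k)\le M\|A(\bar x^k-a^k)-R_j^k\bar x^k\|. \tag{9}$$

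Both right-hand sides tend to $0$ by (8).

Suppose that $x^{k_n}\rightharpoonup\hat x$, and fix $i$ and $j$. Choose $m_n\in\{k_n,\dots,k_n+t-1\}$ with $[m_n]=i$. By (8), $a^{m_n}\rightharpoonup\hat x$, and hence $Aa^{m_n}\rightharpoonup A\hat x$. Weak lower semicontinuity and (9) along $\{m_n\}$ give $c_i(\hat x)\le0$ and $q_j(A\hat x)\le0$. Thus $\hat x\in S$, and Lemma 2 completes the proof. □

## 4. The Bounded Perturbation Resilience

### 4.1. Resilience of the Two Algorithms

**Definition 1** (cf. [11,14]). Suppose that the sequences generated by a method $x^{k+1}=T_k(x^k)$ converge weakly to points of $S$. The method is *bounded perturbation resilient* if the same holds for $x^{k+1}=T_k(x^k+\lambda_kv_k)$ whenever $\{v_k\}$ is bounded, $\lambda_k\ge0$ and $\sum_k\lambda_k<\infty$.

**Theorem 2.** *Assume (A1)–(A3). Let $\{v_k\}$ be bounded, and let $\lambda_k\ge0$ be summable. Then Algorithms 1 and 2 with $d^k=\lambda_kv_k$ and $e_1^k=e_2^k=0$ converge weakly to solutions of (1). In particular, both unperturbed algorithms are bounded perturbation resilient.*

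**Proof.** Since $\sum_k\|d^k\|\le\sup_k\|v_k\|\sum_k\lambda_k<\infty$, Theorem 1 applies. □

With $a^k=x^k$, these are schemes (54) and (71) of [14], so we recover Theorems 3 and 4 of that paper. With $a^k=y^k$, the entire step, including the half-spaces, is computed at the perturbed point, as Definition 1 literally requires.

**Remark 1.** Formula (55) of [14] also displays the weaker line search test used in [13], in which the right side of (3) is $\mu(\|x^k-\bar x^k\|+\|d^k\|)$. Theorems 1 and 2 hold for this test too. The new right side lies between $\mu\|y^k-\bar x^k\|$ and $\mu\|y^k-\bar x^k\|+2\|d^k\|$. Hence Lemma 3 is unchanged, and in Steps 1 and 2 one replaces $\|e_1^k\|$ by $\|e_1^k\|+2\|d^k\|$.

### 4.2. The Inertial Algorithms

**Theorem 3.** *Assume (A1)–(A3), and let $x^{-1}$ be arbitrary. Suppose that each of $d^k,e_1^k,e_2^k$ has the form*

$$\frac{\lambda_k\,(x^k-x^{k-1})}{\max\{1,\|x^k-x^{k-1}\|\}},$$

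*each with its own summable sequence $\lambda_k\ge0$. Then Algorithms 1 and 2 converge weakly to solutions of (1).*

**Proof.** The displayed vector has norm at most $\lambda_k$, so (A4) holds and Theorem 1 applies. □

This covers the inertial schemes (74), (77), (79) and (80) of [14]. We read (80) as an instance of scheme (71) there, so that its step size is evaluated at the extrapolated point.

## 5. Comparison with Earlier Proofs

### 5.1. What the Proof Removes

The closest arguments known to us are those of [13,14]. They treat an error through the inequality $2\langle e,x\rangle\le\|e\|+\|e\|\|x\|^2$. This leads them to introduce an auxiliary parameter, wait until the errors fall below suitable thresholds, divide by $1-\|e\|$, and estimate the resulting factors. They then invoke a lemma on recursions $s_{k+1}\le(1+b_k)s_k+b_k'$ and return to the estimate to extract the residuals. Step 2 replaces all of this, and (7) holds from $k=0$ for errors of any size. That saving is already present for Theorem 1 of [14] alone. In addition, [14] carries out its estimate three times, for Theorems 1, 2 and 3, and uses a further reduction for Theorem 4. Here it is carried out once.

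One could also start from general results on Fejér monotone methods [10,12], or from the operator theory of CQ methods [19]. The short general theorem [12, Theorem 3.1] concerns errors added to the output of a step, and requires that negligible progress in single steps force weak limits to be solutions. Here the accepted step size itself depends on $e_1^k$, and each step sees only one of the sets $C_i$. That route therefore needs additional reductions, as well as error-free counterparts of Steps 1 and 3. Our proof uses no convergence theorem other than Lemma 2.

### 5.2. Three Points in the Original Argument

The proof also fills three gaps in [14].

First, before (36), that paper extracts from $\{k_n\}$ a subsequence with $[k_{n_s}]=i$. No such subsequence need exist, since all the $k_n$ may be congruent modulo $t$. Step 3 shifts the indices instead.

Second, the proof of its Theorem 2 needs $x^{k+1}-x^k\to0$, but its estimate (45) cancels the term that would give this limit. Our estimate (6) retains the fraction $1-\sigma$ of that term.

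Third, its formula (72) infers from continuity that $f_k\nabla f_k/\|\nabla f_k\|^2$ changes by $O(\|d^k\|)$ between $x^k$ and $y^k$. Continuity does not give such a bound, and no constant works for all half-spaces. To see this, let $A(x_1,x_2)=(x_1,x_2,0)$ and $\beta_1=\beta_2=1$. For $0<s<1$, take the half-spaces $\{y_1\le0\}$ and $\{sy_2+\sqrt{1-s^2}\,y_3\le0\}$. Then

$$f(x)=\tfrac12\big(\max\{x_1,0\}^2+s^2\max\{x_2,0\}^2\big).$$

The vector $f\nabla f/\|\nabla f\|^2$ equals $(0,\frac12)$ at $(0,1)$ and $\frac{1+s^2}{4}(1,1)$ at $(s^2,1)$. The two points are $s^2$ apart, while the values differ by at least $\frac14$. Our proof needs no bound of this kind, because it never compares a perturbed step with an unperturbed one.

## 6. Conclusions

Under (A1)–(A4), both relaxed CQ algorithms satisfy the two-sided estimate (7). It shows at once that the distances to solutions converge and that the residuals vanish. The weak convergence and bounded perturbation resilience theorems of Li and Zhang follow with their original hypotheses and full parameter ranges.
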